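# A Short Convergence Proof for Decentralized Federated Learning with Sharpness Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedSAM and DFedSAM-MGS alternate $K$ local steps of Sharpness Aware Minimization (SAM) with $Q$ gossip steps. Shi et al. (2023) state a non-convex convergence theorem for these methods and derive it from six lemmas. That theorem is false as printed: a two-client example shows that its network term is too small by a factor of order $\eta L$, where $\eta$ is the learning rate and $L$ the smoothness constant. We prove the theorem with this one factor corrected, keeping every other constant and the whole range of learning rates, under the hypotheses used in the original argument. It follows from a sharper bound whose proof takes about a page and uses a single error estimate twice, once for model consistency and once for descent. Under the standard variance assumption, the sharper bound needs $\lambda^Q(1+\eta L)^K<1$, where $1-\lambda$ is the spectral gap. We show that no bound of this kind exists above that threshold.

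## 1. Introduction

In decentralized federated learning (DFL), clients take several optimization steps on their own data and then average their models with those of their neighbors. Averaging is incomplete, so the clients begin each round from different models. A convergence proof must bound this inconsistency and measure its effect on the average model.

Shi et al. (2023) introduced DFedSAM, whose local optimizer is SAM (Foret et al., 2021), and DFedSAM-MGS, which adds multiple gossip steps (MGS). Their main result, Theorem 4.5, bounds the gradient at the average model. Its proof estimates the drift of the perturbations, the drift of the local iterates and the consensus error. The last two estimates contain gradient norms, which must then be eliminated.

**Motivation.** A gradient shared by all clients moves them together and creates no inconsistency, so the gradient norm need not enter the consensus estimate. Also, a SAM gradient lies within $L\rho$ of the ordinary stochastic gradient, where $\rho$ is the perturbation radius, so the direction of the perturbation need not be tracked. This suggests a question: *do these two observations already give the whole theorem?*

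They do, once the statement is corrected. We measure inconsistency by its root mean square and never square the recursion. After a constant shift, a local step multiplies the inconsistency by at most $1+\eta L$, while gossip contracts it by $\lambda^Q$. One induction bounds it for all time, and one descent inequality finishes the proof.

**Contribution.**

- We give a self-contained proof of a convergence bound for both algorithms (Theorem 4.4). It has one lemma, expands no products of gossip matrices, and solves no coupled recursion.
- We deduce the inequality of Shi et al. with their constant $\beta$ replaced by $\beta/(\eta L)$, and we give a regime in which it holds unchanged (Corollary 4.5).
- We show that the printed inequality cannot be proved in general, and that the order of our correction is the least possible. Two further examples show that our stability threshold is sharp and that smoothness of the expected losses alone is not enough (Section 5).

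## 2. Related Work

**Decentralized Federated Learning (DFL).** The usual analysis combines descent of the average model with a consensus estimate (Lian et al., 2017). For local updates, Li et al. (2019) expand the consensus error over its history and bound the resulting multiple sums. Koloskova et al. (2020) and Zhou & Pu (2026) use consensus estimates containing gradient norms, which they absorb after summing over time. Sun et al. (2022) assume bounded gradients. Takezawa et al. (2026) treat one local step using the whole spectrum of the gossip matrix. These works do not cover SAM. Several have a finer lower-order noise term than ours or a weaker heterogeneity assumption, and we do not claim a new rate for decentralized SGD.

**Sharpness Aware Minimization (SAM).** Andriushchenko & Flammarion (2022) and Si & Yun (2023) analyze SAM on one machine. The latter show that an additive error of order $\rho^2$ is unavoidable for normalized perturbations. Treating the perturbation as a bounded gradient error is standard in this literature. Qu et al. (2022) study SAM with a central server. Li et al. (2023) combine it with decentralized ADMM and report a network term of order $1/(T(1-\lambda)^2)$, as in our Corollary 4.7.

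**Multiple Gossip Steps (MGS) and lower bounds.** In our proof MGS only replaces $\lambda$ by $\lambda^Q$. For one gossip step, Koloskova et al. (2020) prove a strongly convex lower bound in terms of heterogeneity divided by the spectral gap, and our first example uses the same effect. Choi & Kim (2022) give a two-agent example that diverges above a network-dependent step size. Takezawa et al. (2026) observe that disconnected clients with a non-convex objective may settle at different stationary points. Our second example produces a similar separation on a connected network.

Apart from Shi et al. (2023), the closest work is Vlaski & Sayed (2019). For one local step without SAM, they first bound the disagreement uniformly in time and then study descent, and we follow that order. Their argument uses a Jordan decomposition and a fourth-moment recursion. Ours uses the discrete Grönwall argument familiar from algorithmic stability (Hardt et al., 2016; Sun et al., 2023). Applied to the root mean square disagreement, it handles local steps, SAM and MGS together and reaches the sharp threshold.

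## 3. Methodology

This section fixes the problem and the iteration.

### 3.1 Problem Setting

A network of $m\ge2$ clients minimizes

$$
f(\mathbf x)=\frac1m\sum_{i=1}^m f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf x;\xi),\qquad \mathbf x\in\mathbb R^d. \tag{1}
$$

The function $f$ attains its minimum $f^*$, and $\mathbb E_\xi\nabla F_i(\mathbf x;\xi)=\nabla f_i(\mathbf x)$. Samples are independent across clients and steps.

### 3.2 DFedSAM and DFedSAM-MGS

All clients start from the same point, as in the proof of Shi et al., which takes this point to be $\mathbf 0$. In round $t\ge0$, client $i$ sets $\mathbf y^{t,0}(i)=\mathbf x^t(i)$. For $k=0,\dots,K-1$ it draws a sample $\xi$ and computes

$$
\begin{aligned}
\mathbf g^{t,k}(i)&=\nabla F_i(\mathbf y^{t,k}(i);\xi),\\
\tilde{\mathbf g}^{t,k}(i)&=\nabla F_i\Big(\mathbf y^{t,k}(i)+\rho\,\frac{\mathbf g^{t,k}(i)}{\|\mathbf g^{t,k}(i)\|};\xi\Big),\\
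\mathbf y^{t,k+1}(i)&=\mathbf y^{t,k}(i)-\eta\,\tilde{\mathbf g}^{t,k}(i).
\end{aligned} \tag{2}
$$

Here $\eta>0$ and $\rho\ge0$, and the perturbation is zero when $\mathbf g^{t,k}(i)=\mathbf 0$. The round ends with $Q$ gossip steps:

$$
\mathbf x^{t+1}(i)=\sum_{j=1}^m(\mathbf W^Q)_{ij}\,\mathbf y^{t,K}(j).
$$

DFedSAM is the case $Q=1$. We write $\overline{\mathbf x^t}=\frac1m\sum_i\mathbf x^t(i)$.

## 4. Convergence Analysis

We state the assumptions and results here and prove them in **Appendix A**.

**Definition 4.1** (Gossip matrix). The matrix $\mathbf W\in[0,1]^{m\times m}$ is symmetric and satisfies $\mathbf W\mathbf 1=\mathbf 1$. Its operator norm $\lambda$ on $\mathbf 1^\perp$ is less than $1$.

**Assumption 4.2** (Lipschitz smoothness). Every $\nabla F_i(\cdot\,;\xi)$, and hence every $\nabla f_i$, is $L$-Lipschitz.

**Assumption 4.3** (Bounded variance). For all $i$ and $\mathbf x$,

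$$
\mathbb E_\xi\|\nabla F_i(\mathbf x;\xi)-\nabla f_i(\mathbf x)\|^2\le\sigma_l^2,\qquad \frac1m\sum_{j=1}^m\|\nabla f_j(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_g^2 .
$$

These differ from the assumptions printed by Shi et al. in two ways.

First, they state smoothness only for $f_i$, but their Lemma D.4 and their descent estimate use $\|\tilde{\mathbf g}-\mathbf g\|\le L\rho$. This inequality is also our only use of smoothness of the sample losses. It cannot be dropped (Proposition 5.3).

Second, they print and use the local variance bound with two different arguments:

$$
\mathbb E_\xi\|\nabla F_i(\mathbf y;\xi)-\nabla f_i(\mathbf x)\|^2\le\sigma_l^2 . \tag{3}
$$

Read for all $\mathbf x$ and $\mathbf y$, this *two-point bound* is stronger than the standard one in Assumption 4.3. We cover both readings.

To state their claim, put

$$
h=\eta KL,\qquad \mu=\lambda^Q,\qquad \Delta=\mathbb Ef(\overline{\mathbf x^1})-f^*,\qquad \Sigma^2=L^2\rho^2+\sigma_g^2+\sigma_l^2 .
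$$

They leave the expectation in $\Delta$ implicit. Their Theorem 4.5 asserts that, for $h\le1/10$,

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2\le\frac{2\Delta}{\theta\eta KT}+\alpha+\Phi\beta . \tag{4}
$$

After collecting common factors, their constants are exactly

$$
\begin{gathered}
\theta=1-32\eta^2KL^2-6\eta L,\qquad
\Phi=\frac{1+\mu}{(1-\lambda)^2m^{2(Q-1)}}+\frac{1+\mu}{(1-\mu)^2},\\
\alpha=\frac1\theta\Big(C+\frac{\eta L}{2}(L^2\rho^2+\sigma_l^2)\Big),\qquad
\beta=\frac{2\eta L(16h+3)}{\theta}\,C,\\
C=8h^2\Sigma^2+\frac{KL^2\rho^2+4K^4L^4\eta^2\rho^4}{2K-1}.
\end{gathered}
$$

For $h\le1/10$ we have $0.08\le\theta\le1$. Our main result is the following bound.

**Theorem 4.4.** *Let Assumptions 4.2 and 4.3 hold, and put $\gamma=(1+\eta L)^K$. Suppose that $h<1/2$ and $\mu\gamma<1$. Define*

$$
S=L\rho+\sigma_g+\sigma_l,\qquad R=\frac{(\gamma-1)S}{1-\mu\gamma},\qquad s=\frac{\sigma_l}{\sqrt{mK}} .
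$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2\le\frac{2\Delta}{\eta KT}+\frac{hs^2+(L\rho+R+hs)^2}{1-2h}. \tag{5}
$$

Comparing constants gives the corrected theorem of Shi et al., which is part (b) below.

**Corollary 4.5.** *Let Assumptions 4.2 and 4.3 hold, and let $0<\eta\le\frac1{10KL}$.*

*(a) If $h\le(1-\mu)/2$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2\le\frac{2\Delta}{\eta KT}+\frac{\eta L\sigma_l^2}{m}+\frac52L^2\rho^2+\frac{45h^2\Sigma^2}{(1-\mu)^2}. \tag{6}
$$

*(b) If either the two-point bound (3) holds or $h\le(1-\mu)/2$, then*

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2\le\frac{2\Delta}{\theta\eta KT}+\alpha+\Phi\,\frac{\beta}{\eta L}. \tag{7}
$$

*(c) If $h\le(1-\mu)/2$, $m\ge3$ and $15L^2\rho^2+270h^2\Sigma^2/(1-\mu)^2\le\eta L\sigma_l^2$, then (4) holds as printed.*

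**Remark 4.6.** The condition $h\le(1-\mu)/2$ is automatic when $\lambda^Q\le4/5$. A stronger condition is implicit in the original proof. That proof divides by $(1-\lambda)^2-32h^2$ for DFedSAM and by $1-32h^2\Phi$ for DFedSAM-MGS, and positivity of the divisor forces $h<(1-\mu)/\sqrt{32}$.

**Corollary 4.7.** *Let Assumptions 4.2 and 4.3 hold. Take $\eta=1/(L\sqrt{KT})$, $\rho\le1/\sqrt T$ and $T\ge K\max\{100,\,4/(1-\lambda^Q)^2\}$. Then*

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(\overline{\mathbf x^t})\|^2\le\frac{2L\Delta+\sigma_l^2/m}{\sqrt{KT}}+\frac{5L^2}{2T}+\frac{45K\Sigma^2}{T(1-\lambda^Q)^2}.
$$

**Remark 4.8.** The leading rate $1/\sqrt{KT}$ of Shi et al. is therefore correct, and increasing $Q$ still reduces the network term. That term decays like $T^{-1}$, where they claim $T^{-3/2}$. For a fixed problem, network and $K$, with $m\ge3$ and $\sigma_l>0$, this tuning meets the conditions of Corollary 4.5(c) for all large $T$.

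## 5. Counterexamples

The examples below justify the correction and the hypotheses of Section 4. Each has two clients, $L=1$ and a common initial point. The proofs are in **Appendix B**.

### 5.1 The Network Term

**Proposition 5.1.** *Let $K=Q=1$, $0<\eta\le1/10$, $\rho=\eta$ and $\lambda=1-2\eta$. There are convex losses on $\mathbb R$ satisfying Assumptions 4.2 and 4.3 and the two-point bound (3) with the following property. For every $T\ge\eta^{-2}$, the left side of (4) exceeds $1/10$ and the right side is at most $10^4\eta$.*

Thus (4) fails for $\eta\le10^{-5}$ under either reading of the variance assumption. Multiplying its right side by any factor $o(1/(\eta L))$ would not repair it. Taking $\eta=T^{-1/2}$ also shows that the rate in Corollary 4.6 of Shi et al. is not uniform in $\lambda$.

The factor is lost in steps b) and c) of the inner-product estimate in their Appendix D.2. There the distance from a local iterate to $\overline{\mathbf x^t}$ is replaced by its distance to $\mathbf x^t(i)$, which omits the consensus error.

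### 5.2 The Learning Rate

**Proposition 5.2.** *Fix $\eta,K,Q,\lambda$ with $\eta K<1/2$ and $\lambda^Q(1+\eta)^K>1$, and let $\rho=0$. There is $c>0$ with the following property. For every $\sigma\in(0,1]$, some problem satisfying Assumptions 4.2 and 4.3 with $\sigma_l=0$ and $\sigma_g=\sigma$ has $\|\nabla f(\overline{\mathbf x^t})\|\ge c$ for all $t$.*

Letting $T\to\infty$ and then $\sigma\to0$ rules out every bound $C_1\Delta/T+C_2\sigma_g^2$, however $C_1$ and $C_2$ depend on $\eta,K,Q,\lambda$. So the threshold $\mu\gamma=1$ in Theorem 4.4 cannot be raised.

### 5.3 Smoothness of the Sample Losses

**Proposition 5.3.** *For every $\rho>0$ there is a problem with $1$-Lipschitz $\nabla f_i$ and $\sigma_g=0$, satisfying (3) with $\sigma_l=3$, for which $\Delta=1$ and $\|\nabla f(\overline{\mathbf x^t})\|=1$ for all $t$ and all $\eta,K,Q,\lambda$.*

For fixed $K,Q,\lambda$ and $\eta=\rho=T^{-1/2}$, the right sides of (4) and (7) tend to zero. Smoothness of the $f_i$ alone is therefore insufficient for either inequality.

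## 6. Conclusions and Future Work

The convergence of DFedSAM and DFedSAM-MGS follows from one bound on model inconsistency, uniform in time, and one descent inequality. The theorem of Shi et al. is false as printed. Under the hypotheses used in its proof, it holds once the network term is divided by $\eta L$. We have not treated the boundary case $\lambda^Q(1+\eta L)^K=1$. It would also be useful to obtain the finer noise dependence of Takezawa et al. (2026) for SAM by an equally short argument.

---

# Supplementary Material

## A. Convergence Analysis for DFedSAM and DFedSAM-MGS

### A.1 Preliminary Lemma

For a random matrix $Y$ with rows $\mathbf y(1),\dots,\mathbf y(m)$, let

$$
|Y|=\Big(\frac1m\sum_{i=1}^m\mathbb E\|\mathbf y(i)\|^2\Big)^{1/2},
$$

and let $\bar Y$ be its average row. We identify a vector with the matrix whose rows all equal it. Then $|\cdot|$ is a Hilbert norm and averaging is an orthogonal projection. Hence $|\bar Y|\le|Y|$, and $|Y-\bar Y|\le|Y-\mathbf z|$ for every random vector $\mathbf z$. By Definition 4.1, multiplication by $\mathbf W^Q$ preserves $\bar Y$ and multiplies $|Y-\bar Y|$ by at most $\mu$. All iterates have finite norm by (2) and the assumptions.

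Within round $t$, define four matrices by their $i$-th rows:

$$
Y_k:\ \mathbf y^{t,k}(i),\qquad G_k:\ \tilde{\mathbf g}^{t,k}(i),\qquad N_k:\ \mathbf g^{t,k}(i)-\nabla f_i(\mathbf y^{t,k}(i)),\qquad A_k:\ \nabla f_i(\bar Y_k).
$$

Thus $Y_{k+1}=Y_k-\eta G_k$ and $\bar A_k=\nabla f(\bar Y_k)$. Put $r_k=L|Y_k-\bar Y_k|$. The $i$-th row of $G_k-N_k-A_k$ is

$$
\big[\tilde{\mathbf g}^{t,k}(i)-\mathbf g^{t,k}(i)\big]+\big[\nabla f_i(\mathbf y^{t,k}(i))-\nabla f_i(\bar Y_k)\big],
$$

so Assumption 4.2 gives

$$
|G_k-N_k-A_k|\le L\rho+r_k . \tag{8}
$$

**Lemma A.1** (Model consistency). *If $\mu\gamma<1$, then $r_k\le R$ for $0\le k\le K$ in every round.*

*Proof.* Assumption 4.3 gives $|N_k|\le\sigma_l$ and $|A_k-\bar A_k|\le\sigma_g$. Together with (8), this yields $|G_k-\bar G_k|\le|G_k-\bar A_k|\le S+r_k$. Therefore

$$
S+r_{k+1}\le(1+\eta L)(S+r_k).
$$

If a round starts with $r_0\le\mu R$, as the first one does, then throughout that round

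$$
S+r_k\le\gamma(S+\mu R)=S+R,
$$

by the definition of $R$. After gossip, the next round again starts with $r_0\le\mu R$. ∎

### A.2 Proof of Theorem 4.4

Fix a round $t$ and put

$$
\mathbf a=\nabla f(\overline{\mathbf x^t}),\qquad \mathbf v_k=\bar G_k-\bar N_k,\qquad V=\Big(\frac1K\sum_{k=0}^{K-1}|\mathbf v_k|^2\Big)^{1/2},\qquad B=L\rho+R+hs .
$$

Given the past, the rows of $N_k$ are independent with mean zero. So the rows of $N_0,\dots,N_{K-1}$ are orthogonal in mean square to one another and to $\mathbf a$. In particular, $|\sum_{j<k}\bar N_j|\le\sigma_l\sqrt{K/m}=Ks$ for $k\le K$. Since $\bar Y_k-\overline{\mathbf x^t}=-\eta\sum_{j<k}(\mathbf v_j+\bar N_j)$ and $\sum_{j<K}|\mathbf v_j|\le KV$, we get

$$
L\,|\bar Y_k-\overline{\mathbf x^t}|\le h(V+s)\qquad(0\le k\le K). \tag{9}
$$

Averaging the rows in (8), and then using Lemma A.1, smoothness and (9), gives

$$
|\mathbf v_k-\mathbf a|\le|\mathbf v_k-\bar A_k|+|\nabla f(\bar Y_k)-\mathbf a|\le L\rho+R+h(V+s)=B+hV. \tag{10}
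$$

Now apply the quadratic upper bound for the $L$-smooth function $f$ between $\overline{\mathbf x^t}$ and $\overline{\mathbf x^{t+1}}=\bar Y_K$:

$$
\begin{aligned}
\frac{2}{\eta K}\,\mathbb E\big[f(\overline{\mathbf x^{t+1}})-f(\overline{\mathbf x^t})\big]
&\overset{a)}{\le}-\frac2K\sum_{k=0}^{K-1}\mathbb E\langle\mathbf a,\mathbf v_k\rangle+h(s+V)^2\\
&\overset{b)}{\le}-|\mathbf a|^2-V^2+(B+hV)^2+h(s+V)^2\\
&\overset{c)}{\le}-|\mathbf a|^2+\frac{B^2+hs^2}{1-2h}-\frac{1-h}{2}V^2 .
\end{aligned}
$$

Here a) uses $\mathbb E\langle\mathbf a,\bar N_k\rangle=0$ and (9). Step b) uses (10) and the identity $-2\,\mathbb E\langle\mathbf a,\mathbf v_k\rangle=|\mathbf v_k-\mathbf a|^2-|\mathbf a|^2-|\mathbf v_k|^2$. Step c) applies $(x+y)^2\le\frac{x^2}{1-2h}+\frac{y^2}{2h}$ to the last two squares.

Drop the $V^2$ term and average over $t=1,\dots,T$, continuing the iteration for one more round to define $\overline{\mathbf x^{T+1}}$. The left side telescopes, and $f(\overline{\mathbf x^{T+1}})\ge f^*$ gives (5). ∎

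### A.3 Proof of the Corollaries

Put $\kappa=h/(1-\mu)$, so that $h\le\kappa$.

*Corollary 4.5(a).* We have $\gamma\le e^h\le1/(1-h)$ and $\mu\le1-2h$. Hence $\mu\gamma<1$ and $R\le hS/(1-\mu-h)\le2\kappa S$. By Cauchy–Schwarz,

$$
(R+hs)^2\le\kappa^2(2L\rho+2\sigma_g+3\sigma_l)^2\le17\kappa^2\Sigma^2 .
$$

Since $1/(1-2h)\le5/4$, the last term of (5) equals

$$
hs^2+\frac{2h^2s^2+(L\rho+R+hs)^2}{1-2h}\le\frac{\eta L\sigma_l^2}{m}+\frac54\big(2\kappa^2\Sigma^2+2L^2\rho^2+34\kappa^2\Sigma^2\big).
$$

This proves (6).

*Corollary 4.5(b).* From $0<\theta\le1$, $\Phi\ge(1-\mu)^{-2}\ge1$ and $C\ge8h^2\Sigma^2+\frac12L^2\rho^2$, we obtain

$$
\alpha\ge\tfrac12\eta L\sigma_l^2,\qquad \Phi\,\frac{\beta}{\eta L}\ge6\Phi C\ge3L^2\rho^2+48\kappa^2\Sigma^2 . \tag{11}
$$

If $\kappa\le1/2$, then (7) follows from (6), (11) and $m\ge2$.

Otherwise (3) holds, and Jensen's inequality gives $\|\nabla f_i(\mathbf y)-\nabla f_i(\mathbf x)\|\le\sigma_l$. Average over $i$ and take $\mathbf x$ to be a minimizer of $f$. Then $\|\nabla f(\mathbf y)\|^2\le\sigma_l^2\le48\kappa^2\Sigma^2$ for every $\mathbf y$, and (7) follows from (11).

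*Corollary 4.5(c).* The last three terms of (6) sum to at most $(\frac13+\frac16)\eta L\sigma_l^2\le\alpha$.

*Corollary 4.7.* Here $h=\sqrt{K/T}\le\min\{1/10,(1-\mu)/2\}$. Substitute the values of $\eta$ and $\rho$ in (6). ∎

## B. Proofs of the Counterexamples

We use

$$
\mathbf W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},
$$

which preserves the mean of the two models and multiplies their difference by $\lambda$. The first two examples have exact gradients, $F_i=f_i$. Translating the losses moves the initial point to $\mathbf 0$ if desired.

### B.1 Proof of Proposition 5.1

Define $H$ by $H(0)=0$ and $H'(x)=\max\{-1,\min\{x,1\}\}$. Set

$$
f_1(x)=-2x,\qquad f_2(x)=2x+H(x),\qquad f=H/2 .
$$

The assumptions, including (3), hold with $L=1$, $\sigma_g=5/2$ and $\sigma_l=2$. Since $f_2'>0$, the local steps of the two clients are

$$
x\mapsto x+2\eta,\qquad x\mapsto x-2\eta-\eta H'(x+\rho).
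$$

Both maps are increasing and $\mathbf W$ has nonnegative entries, so a round preserves the coordinatewise order on pairs of models.

The pair $(2\lambda-\rho,\,-\rho)$ is fixed by a round. Indeed, the local step preserves its mean and raises its half-difference from $\lambda$ to $\lambda+2\eta=1$, and gossip returns the half-difference to $\lambda$.

Start both clients at $2$, which lies above both coordinates of this pair. Then $\overline{x^t}\ge\lambda-\rho=1-3\eta\ge0.7$ for all $t$, so

$$
f'(\overline{x^t})^2\ge0.35^2>1/10 .
$$

On the other side, $\overline{x^1}=2-\eta/2$ gives $\Delta\le3/4$. Also $\Phi\le\eta^{-2}$ and

$$
C=8\eta^2\big(\eta^2+\tfrac{41}{4}\big)+\eta^2+4\eta^6\le84\eta^2 .
$$

For $T\ge\eta^{-2}$, the three terms on the right of (4) are at most $1.5\eta/\theta$, $10.5\eta/\theta$ and $773\eta/\theta$. Since $\theta\ge0.08$, their sum is at most $10^4\eta$. ∎

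### B.2 Proof of Proposition 5.2

We make the clients pass on opposite sides of a small bump that only their average meets.

Choose $\ell\in(0,1)$ with $\mu(1+\eta\ell)^K\ge1$. Let $\varphi$ be an even function with

$$
\varphi'(u)=-\ell\min\{u,\max\{6-u,0\}\}\qquad(u\ge0).
$$

Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Choose $c\in(0,\ell/2]$ so small that $\psi(u,v)=c\,u\,\chi(u)\chi(v)$ has a $(1-\ell)$-Lipschitz gradient. This choice does not depend on $\sigma$. On $\mathbb R^2$, set

$$
f(u,v)=\varphi(u)+\frac\ell2v^2+\psi(u,v),\qquad f_1=f-\sigma u,\qquad f_2=f+\sigma u .
$$

The assumptions hold with $L=1$, $\sigma_l=0$ and $\sigma_g=\sigma$. The minimum of $f$ is attained because $\varphi$ is constant for $|u|\ge6$.

First omit $\psi$, and start both clients at $(0,v_0)$. By symmetry they stay at points $(\pm u,v)$ with $u\ge0$. A local step acts by

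$$
u\mapsto u+\eta(\sigma-\varphi'(u)),\qquad v\mapsto(1-\eta\ell)v,
$$

and the $Q$ gossip steps multiply $u$ by $\mu$. Let $\Psi$ be the resulting map on $u$ over one round. It is increasing, since $\eta\ell<1$.

A local step increases $u$ and multiplies $1+u$ by at most $1+\eta$. So a round starting at $u\in[0,1]$ stays below $2e^{1/2}-1<3$, where $\varphi'(u)=-\ell u$. Hence

$$
\Psi(u)\ge\mu\big((1+\eta\ell)^Ku+\eta\sigma\big)\ge u+\mu\eta\sigma\qquad(0\le u\le1).
$$

By monotonicity, $\Psi$ also maps $[1,\infty)$ into itself. Thus $u\ge1$ throughout every round $t\ge n:=\lceil1/(\mu\eta\sigma)\rceil$. Take $v_0=(1-\eta\ell)^{-Kn}$, so that $v\ge1$ throughout all earlier rounds.

Neither client ever enters $(-1,1)^2$, so restoring $\psi$ leaves the trajectory unchanged. The average model is always of the form $(0,v)$, and

$$
\nabla f(0,v)=(c\chi(v),\,\ell v).
$$

If $|v|\le\frac12$, the first coordinate equals $c$. Otherwise the second has absolute value at least $\ell/2\ge c$. ∎

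### B.3 Proof of Proposition 5.3

Choose a smooth $\omega$ with $|\omega'|\le2$, $\omega'(0)=2$ and $\omega'(\pm\rho)=\mp\cos\rho$. Give both clients the loss

$$
F(x;\xi)=\sin x+\xi\,\omega(x),
$$

where $\xi$ is a uniform random sign. Then $f_i=\sin$ and $\sigma_g=0$, and the left side of (3) is at most $4+4<9$.

Start at $x=0$. The stochastic gradient there is $1+2\xi$, which has sign $\xi$. The SAM gradient is therefore $\cos\rho+\xi\,\omega'(\xi\rho)=0$. No client ever moves, while $f'(0)=1$ and $f(0)-f^*=1$. ∎
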